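# The Size of Contractive Symbolic Models for Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contractive simulation relation with parameters $\kappa$ and $\beta$ certifies robustness up to the offset $\rho=\kappa/(1-\beta)$. For an $n$-dimensional plant sampled with period $\tau$, the usual grid therefore has order $(\rho\tau)^{-n}$ states. We ask how many states are necessary. We consider Hurwitz, controllable and observable linear plants, with inputs from a finite $\rho$-dense subset of a cube, and non-blocking models all of whose transitions follow the plant under the same input. For all small $\rho$ and $\tau$ we determine the minimal number of states up to a plant-dependent constant, apart from a factor $\log(1/\rho)$ in one case. The answer is an explicit function of the controllability indices. For a single input and $\tau=\rho$ it is $\rho^{-(n+1+H_{n-1})}$, where $H_{n-1}$ is a harmonic number, compared with $\rho^{-2n}$ for the grid.

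## 1. Introduction

Rungger and Tabuada [9] use contractive alternating simulation relations to design robust controllers on finite models that ignore the continuous disturbances. Under such a relation, a mismatch $\varepsilon$ between model and plant becomes at most $\kappa+\beta\varepsilon+\lambda|w|$ after one step with disturbance $w$. The effect of a disturbance fades, and the offset $\rho=\kappa/(1-\beta)$ remains.

In the examples of [9], $\kappa$ is the quantization parameter of a uniform grid. This is costly when contraction is slow. Their boost converter has $\beta=0.997$, so its grid is more than 300 times finer than the offset in each coordinate. In general $1-\beta$ is proportional to the sampling period $\tau$, and the grid has order $(\rho\tau)^{-n}$ states. The definition of the relation does not ask for a grid, however. It is natural to ask how much of this cost is forced by the plant.

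We answer this question for stable, controllable and observable linear plants, with small $\rho$ and $\tau$ and a $\rho$-dense input set. Models must accept every input sequence and follow the plant under that same sequence. It turns out that a direction which the input reaches through $j$ integrations has to be resolved at the scale
$$d_1=\rho\tau,\qquad d_j=\rho\max\{\tau,\rho^{1/(j-1)}\}\quad(j\ge2),\tag{1}$$
and that one of the last directions must in addition be resolved at the scale $\tau$, because it serves as a clock.

Within this setting, the paper makes three contributions: 1) we show that every accurate finite model can be relabeled so that its absolute rounding errors add up to $O(\rho)$ per unit of time; 2) we construct contractive models at the resolutions (1), with the same contraction rate and disturbance gain as the grid; 3) we prove a lower bound that matches this construction up to a constant, or in one case a logarithm, and that does not assume contraction of the relation. Nonlinear and switched plants, including the boost converter, are not covered.

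### 1.1. Related work

Grid models of incrementally stable systems were developed in [8, 5]. Several methods reduce their cost, among them multiscale grids [4], input sequences as states [6] and optimized cell shapes [14]. The closest to our construction is the multirate method of Saoud and Girard [10], which rounds once per block of inputs and uses the blocks as input symbols. We take from it the idea of postponing the rounding. Our models read one input per step, and everything they remember between two roundings counts toward their size.

Fewer lower bounds are known. Tsumura [12] bounds the memory needed to approximate a given discrete-time system. Delimpaltadakis and Gleizer [3] derive rate-distortion bounds for autonomous systems over a finite horizon. Wang [13], building on [1], proves tight bounds for deterministic approximate counting, which concerns pure integrators. To our knowledge, no earlier result gives the joint dependence on accuracy and sampling period, or the exponents in (1).

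We borrow three tools. Labeling a state by the true values compatible with it is the starting point of [1, 13]. Bounding the motion of a Steiner point by a change in mean width comes from convex body chasing [2]. The anisotropic scaling of short-time reachable sets is classical [7, 11].

## 2. Preliminaries

Throughout, we fix a plant
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\mathbb R^n,\quad u\in[-1,1]^m,$$
with $A$ Hurwitz, $(A,B)$ controllable and $(A,C)$ observable. We write $|\cdot|$ for the Euclidean norm. We choose coordinates in which $|C|\le1$ and $|e^{At}|\le e^{-\alpha t}$ for some $\alpha>0$ and all $t\ge0$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide positive constants that depend only on the plant. The parameters $\rho,\tau>0$ are always assumed to be smaller than such a constant.

The input set $\mathsf U\subset[-1,1]^m$ is finite and *$\rho$-dense*: every point of the cube is within distance $\rho$ of $\mathsf U$. Let $F=e^{A\tau}$ and $G=\int_0^\tau e^{At}B\,dt$. A *word* $\omega=u_0\dots u_{k-1}$ over $\mathsf U$ has *duration* $|\omega|=k\tau$ and *response*
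$$z(\omega)=\sum_{i<k}F^{k-1-i}Gu_i .$$
Stability gives $|z(\omega)|\lesssim1$.

Let $V_0=\{0\}$ and $V_j=\operatorname{im}[B,AB,\dots,A^{j-1}B]$, and let $s$ be the least index with $V_s=\mathbb R^n$. Put
$$W_j=V_j\cap V_{j-1}^\perp,\qquad n_j=\dim W_j,\qquad \nu_j=\sum_{i\le j}i\,n_i .$$
Thus $n_j$ is the number of controllability indices that are at least $j$. We denote the orthogonal projections onto $W_j$ and $V_j$ by $P_j$ and $\Pi_j$. For $T>0$ we use the norm
$$\|x\|_T=\max_j T^{-j}|P_jx| .$$
For $\mu\ge1$ it satisfies
$$\mu^{-s}\|x\|_T\le\|x\|_{\mu T}\le\mu^{-1}\|x\|_T,\tag{2}$$
and for $T\le1$ it satisfies
$$\|\Pi_jx\|_T\le T^{-j}|x|,\qquad |x-\Pi_jx|\lesssim T^{j+1}\|x\|_T .\tag{3}$$
The following facts are proved in the Appendix.

**Lemma 1.** *Let $0<T\le1$.*

1. *We have $\|TAx\|_T\lesssim\|x\|_T$. For $|t|\le4T$ we have $\|e^{At}x\|_T\asymp\|x\|_T$ and $\|(e^{At}-I)x\|_T\lesssim(|t|/T)\|x\|_T$.*
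2. *If $|\omega|\le4T$, then $\|z(\omega)\|_T\lesssim1$.*
3. *There are constants $a,T_*>0$ with the following property. If $T\le T_*$ is a multiple of $s\tau$ and $\|x\|_T\le a$, then some word $\omega$ of duration $T$ satisfies $\|e^{AT}x+z(\omega)\|_T\lesssim\rho$.*

## 3. Contractive Symbolic Models

Let $S_\tau$ be the sampled plant $\xi_{k+1}=F\xi_k+Gu_k+w_k$, with $\xi_0=0$, controls $u_k\in\mathsf U$ and arbitrary disturbances $w_k\in\mathbb R^n$.

**Definition 1.** A *symbolic model* consists of a finite state set $Q$, a nonempty set $Q_0\subseteq Q$ of initial states, nonempty successor sets $\hat r(q,u)\subseteq Q$ for all $q\in Q$ and $u\in\mathsf U$, and an output map $\hat y$ on $Q$.

Let $\kappa,\lambda\ge0$ and $\beta\in[0,1)$. The model is *$(\kappa,\beta,\lambda)$-contractive* for $S_\tau$ if there is an increasing family $R(\varepsilon)\subseteq Q\times\mathbb R^n$, $\varepsilon\ge\kappa$, such that:

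1. $(q,0)\in R(\kappa)$ for all $q\in Q_0$;
2. if $(q,x)\in R(\varepsilon)$, then $(q',Fx+Gu+w)\in R(\kappa+\beta\varepsilon+\lambda|w|)$ for all $u\in\mathsf U$, $w\in\mathbb R^n$ and $q'\in\hat r(q,u)$;
3. if $(q,x)\in R(\varepsilon)$, then $|Cx-\hat y(q)|\le\varepsilon$.

Its *offset* is $\kappa/(1-\beta)$. We write $N(\rho,\tau)$ for the least number of states of a contractive model with offset at most $\rho$.

When equal control inputs are paired, conditions 1 and 2 give a contractive alternating simulation relation in the sense of [9, Definition 7], with distance function $|w|$. Condition 3 gives the output cost inequality of that definition for every cost that is a 1-Lipschitz function of $Cx$.

Condition 2 is imposed on every successor $q'$, whereas [9] asks for one. The grid models of [9] have the stronger property. It is needed for a question about size, since otherwise spurious transitions could be added at will, and the model would say nothing about what a controller can achieve.

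By induction, every run of a contractive model satisfies
$$|C\xi_k-\hat y(q_k)|\le\frac{\kappa}{1-\beta}+\lambda\sum_{i<k}\beta^{k-1-i}|w_i| .\tag{4}$$

We can now state the main result. Let $\Lambda=\log(1/\rho)$ if $n_s=1$, and $\Lambda=1$ otherwise.

**Theorem 1.** *Let $A$ be Hurwitz, $(A,B)$ controllable and $(A,C)$ observable. For all sufficiently small $\rho,\tau$ and every finite $\rho$-dense $\mathsf U\subset[-1,1]^m$, with $d_j$ given by (1),*
$$\Big(1+\frac{d_s}{\tau}\Big)\prod_{j=1}^s d_j^{-n_j}\ \lesssim\ N(\rho,\tau)\ \lesssim\ \Big(1+\Lambda\frac{d_s}{\tau}\Big)\prod_{j=1}^s d_j^{-n_j}.$$
*The upper bound is achieved by a deterministic model with $\beta=e^{-\alpha\tau}$ and $\lambda=1$.*

The two sides agree up to a constant if $n_s\ge2$ or $\tau\ge d_s\log(1/\rho)$. In the remaining case we do not decide whether the logarithm is needed. Substituting (1) gives the following consequences.

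**Corollary 1.** *Under the assumptions of Theorem 1:*

1. *If $s=1$ or $\tau\ge\rho^{1/(s-1)}$, then $N\asymp(\rho\tau)^{-n}$, so the grid has optimal order.*
2. *If $s\ge2$, then $N\lesssim(\tau\rho^{-1/(s-1)}+\Lambda\rho)\,(\rho\tau)^{-n}$.*
3. *For fixed small $\rho$ and $\tau\to0$, $N$ has order $\tau^{-\min\{n,\,\operatorname{rank}B+1\}}$, with constants depending on $\rho$.*
4. *If $m=1$ and $\tau=\rho$, then $N\asymp\rho^{-(n+1+H_{n-1})}$, where $H_k=\sum_{i=1}^k1/i$.*

## 4. Reduction to Rounding Schemes

This section answers the following question:

> *Can a model save states by arranging for its rounding errors to cancel?*

For a deterministic automaton over $\mathsf U$ with initial state $q_0$, we write $q\omega$ for the state reached from $q$ under $\omega$. Unreachable states are always removed.

**Definition 2.** A *$\rho$-tracker* is a deterministic automaton with an output map $\hat y$ such that $|Cz(\omega)-\hat y(q_0\omega)|\le\rho$ for all words $\omega$.

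A *rounding scheme* is a deterministic automaton with labels $h:Q\to\mathbb R^n$. The *error* of a transition is
$$\operatorname{err}(q,u)=|h(qu)-Fh(q)-Gu| ,$$
and $E(q,\omega)$ is the sum of the errors along the run of $\omega$ from $q$.

By (4), selecting one initial state and one successor for each pair $(q,u)$ turns a contractive model with offset at most $\rho$ into a $\rho$-tracker. In every rounding scheme,
$$|h(q\omega)-e^{A|\omega|}h(q)-z(\omega)|\le E(q,\omega).\tag{5}$$

**Theorem 2.** *Every $\rho$-tracker has labels $h$ such that, for all states $q$ and words $\omega$,*
$$|h(q_0\omega)-z(\omega)|\lesssim\rho,\qquad E(q,\omega)\lesssim\rho\,(1+|\omega|).$$

*Proof.* Let $Z_q=\{z(\omega):q_0\omega=q\}$, so that $FZ_q+Gu\subseteq Z_{qu}$. Take $x,x'\in Z_q$. Appending a common word shows that $|CF^k(x-x')|\le2\rho$ for all $k\ge0$. By observability, $\max_{t\in[0,1]}|Ce^{At}v|\gtrsim|v|$, and for small $\tau$ this persists when $t$ is restricted to multiples of $\tau$. Hence $\operatorname{diam}Z_q\lesssim\rho$.

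For a nonempty bounded set $Z$, let $\sigma_Z(v)=\sup_{x\in Z}\langle x,v\rangle$. With $v$ uniform on the unit sphere, define half the mean width and the Steiner point by
$$\operatorname{mw}Z=\mathbb E[\sigma_Z(v)],\qquad \operatorname{st}Z=n\,\mathbb E[\sigma_Z(v)v].$$
Translating $Z$ leaves $\operatorname{mw}Z$ unchanged and translates $\operatorname{st}Z$. It follows that $0\le\operatorname{mw}Z\le\operatorname{diam}Z$, and that $|\operatorname{st}Z-x|\le n\operatorname{diam}Z$ for $x\in Z$. If $Z\subseteq Z'$, then $\sigma_{Z'}-\sigma_Z\ge0$, so
$$|\operatorname{st}Z'-\operatorname{st}Z|\le n(\operatorname{mw}Z'-\operatorname{mw}Z).\tag{6}$$

Put $h(q)=\operatorname{st}Z_q$. This gives the first claim. For $x\in Z_q$, the support functions of $Z_q-x$ and $F(Z_q-x)$ differ on the sphere by at most $|F-I|\operatorname{diam}Z_q\lesssim\rho\tau$. Also $|(F-I)(h(q)-x)|\lesssim\rho\tau$. Therefore
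$$\operatorname{st}(FZ_q+Gu)=Fh(q)+Gu+O(\rho\tau),\qquad \operatorname{mw}(FZ_q+Gu)=\operatorname{mw}Z_q+O(\rho\tau).$$
Now (6) yields $\operatorname{err}(q,u)\le n(\operatorname{mw}Z_{qu}-\operatorname{mw}Z_q)+O(\rho\tau)$. Summing along a run proves the second claim. ∎

After relabeling, every model thus has the same long-run error budget as the grid, namely $O(\rho\tau)$ per step. It may still spend that budget unevenly. The next lemma shows that this is compatible with a constant $\kappa$.

**Lemma 2.** *Suppose a finite rounding scheme satisfies $h(q_0)=0$ and, for all $q$ and $\omega$,*
$$E(q_0,\omega)\le\eta|\omega|,\qquad E(q,\omega)\le\eta(1+|\omega|).\tag{7}$$
*With $\hat y=Ch$, it is a $(\kappa,e^{-\alpha\tau},1)$-contractive model with offset $O(\eta)$.*

*Proof.* Let $\beta=e^{-\alpha\tau}$. For a word $\omega$ of $k$ letters, whose run from $q_0$ has errors $\operatorname{err}_0,\dots,\operatorname{err}_{k-1}$, put $D(\omega)=\sum_i\beta^{k-1-i}\operatorname{err}_i$. The first inequality in (7) gives $D(\omega)\le\eta k\tau$. The second, applied to blocks of $\lceil1/\tau\rceil$ letters, gives $D(\omega)\lesssim\eta$. So for some $\eta'\asymp\eta$,
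$$|h(q_0\omega)-z(\omega)|\le D(\omega)\le\eta'(1-\beta^k).\tag{8}$$
Set $\kappa=(1-\beta)\eta'$ and define the unspent budget
$$\chi(q)=\inf\{\eta'(1-\beta^{|\omega|/\tau})-D(\omega):q_0\omega=q\}\ge0 .$$
Then $\chi(q_0)=0$, and appending a letter shows that $\chi(qu)+\operatorname{err}(q,u)\le\kappa+\beta\chi(q)$. Since $|F|\le\beta$ and $|C|\le1$, the sets
$$R(\varepsilon)=\{(q,x):|x-h(q)|+\chi(q)\le\varepsilon\}$$
satisfy Definition 1. ∎

## 5. Construction of Small Models

In this section we prove the upper bound. It suffices to construct a scheme of the stated size that satisfies (7) with $\eta\lesssim\rho$. The construction does not use the density of $\mathsf U$, so we may afterwards replace $\rho$ by a small constant multiple and apply Lemma 2.

The idea is as follows. Over a time $T$, the input moves the $W_j$-component by $O(T^j)$. This fits into the error budget $\rho T$ as long as $T\le\rho^{1/(j-1)}$, so that component needs to be rounded only this often.

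### 5.1. Periods and registers

Let $T_0=\tau$. For $1\le j<s$, let $T_j$ be the least number $2^k\tau$, $k\ge0$, that is at least $\rho^{1/j}$. Each period divides the next, and $d_j\asymp\rho T_{j-1}$. Write $T=T_{s-1}$.

If $T=\tau$, rounding to a cubic grid of mesh $\rho\tau$ proves the bound, since reachable labels are bounded by (8). Otherwise, let $b\ge1$ be the least index with $T_b>\tau$. Then
$$T_{b-1}=\tau,\qquad \tau^b\le\rho,\qquad \rho\le T_j^j\lesssim\rho\quad(b\le j<s).$$

For $b\le j<s$, let $\Gamma_j\subset V_j$ be a product of cubic lattices in $W_1,\dots,W_j$. Its mesh in $W_i$ is $\rho\tau$ if $j=b$, and $T_{j-1}^i$ if $j>b$. For $t\in\tau\mathbb Z$, let $t_j\in[0,T_{j-1})$ be the remainder of $t$ modulo $T_{j-1}$.

Fix a ball $\mathbb B$ of constant radius that contains every point within distance 1 of a response. We use two lemmas. The first is proved in the Appendix.

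**Lemma 3.** *There is a set $\mathcal N\subset\mathbb B$ containing $0$, with $|\mathcal N|\lesssim(\tau/T+\Lambda\rho)\,T^{-\nu_s}$, such that every $x\in\mathbb B$ satisfies $\|x-e^{At}p\|_T\lesssim1$ for some $p\in\mathcal N$ and $t\in\tau\mathbb Z\cap(-T,T)$.*

**Lemma 4.** *Let $b\le j<s$, $t\in\tau\mathbb Z$ and $v\in\mathbb R^n$. There are $y_i\in\Gamma_i$, $b\le i\le j$, with*
$$\|y_j\|_{T_j}\lesssim1+\|\Pi_je^{-At_j}v\|_{T_j},\qquad \|y_i\|_{T_i}\lesssim1\quad(i<j),$$
$$\Big|v-\sum_{i=b}^je^{At_i}y_i\Big|\lesssim|(I-\Pi_j)e^{-At_j}v|+\rho T_{j-1}.$$

*Proof.* Put $v_j=v$. For $i=j,\dots,b$, let $y_i$ be a point of $\Gamma_i$ nearest to $\Pi_ie^{-At_i}v_i$, and put $v_{i-1}=e^{At_i}(\Pi_ie^{-At_i}v_i-y_i)$. Then
$$v_i=e^{At_i}y_i+v_{i-1}+e^{At_i}(I-\Pi_i)e^{-At_i}v_i .$$
The choice of meshes and Lemma 1 give $\|v_i\|_{T_i}\lesssim1$ for $b\le i<j$, and $|v_{b-1}|\lesssim\rho\tau$. The bounds on the $y_i$ follow. For $i<j$, the last term in the display is $O(T_i^{i+1})=O(\rho T_{j-1})$ by (3). Summing over $i$ completes the proof. ∎

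We call $(y_b,\dots,y_j)$ the *level-$j$ expansion* of $v$ at time $t$.

### 5.2. The scheme

A state is a tuple $q=(p,t,y_b,\dots,y_{s-1})$ with $p\in\mathcal N$, $t\in\tau\mathbb Z\cap(-T,2T)$ and $y_j\in\Gamma_j$. Its label is
$$h(q)=e^{At}p+\sum_{j=b}^{s-1}e^{At_j}y_j .$$
All entries of the initial state are zero. Under an input $u$ there are two kinds of transition.

*Update.* Suppose $t+\tau<2T$. The *level* of the update is the largest $j\in\{b,\dots,s-1\}$ such that $T_{j-1}$ divides $t+\tau$. Replace $t$ by $t+\tau$, and replace $y_b,\dots,y_j$ by the level-$j$ expansion, at the new time, of
$$v=F\sum_{i=b}^je^{At_i}y_i+Gu=\sum_{i=b}^je^{AT_{i-1}}y_i+Gu .$$
The other entries are kept.

*Reset.* Suppose $t+\tau=2T$. Apply Lemma 3 to $x=Fh(q)+Gu$ to obtain the new $p$ and $t$. The new registers are the level-$(s-1)$ expansion of $x-e^{At}p$ at the new time.

In both cases the error of the transition is the error of the expansion.

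*Proof of the upper bound in Theorem 1.* We show by induction along a run that resets are defined and that
$$\|y_j\|_{T_j}\le M\qquad(b\le j<s)\tag{9}$$
for a constant $M\ge1$. Until $M$ is chosen, implied constants do not depend on it.

*Errors.* Consider an update of level $j$. For $i\le j$ we have $y_i\in V_i$, so Lemma 1 and (3) give
$$|(I-\Pi_j)e^{AT_{i-1}}y_i|\le|(I-\Pi_i)(e^{AT_{i-1}}-I)y_i|\lesssim T_i^{i+1}\frac{T_{i-1}}{T_i}M\lesssim M\rho T_{i-1}.$$
Also $|(I-\Pi_j)Gu|\lesssim\tau^{b+1}\le\rho\tau$. The new value of $t_j$ is zero, so by Lemma 4 the error is $O(M\rho T_{j-1})$. The error of a reset is $O(T^s+\rho T)=O(\rho T)$.

*The bound (9).* Let $\zeta_j=\sum_{i\le j}e^{At_i}y_i$. At the start, after a reset, and after an update of level greater than $j$, we have $\|y_i\|_{T_i}\lesssim1$ for all $i\le j$. Hence $\|\zeta_j\|_{T_j}\lesssim1$ at these times, which are at most $3T_j$ apart.

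In between, $\zeta_j$ evolves by $\zeta_j\mapsto F\zeta_j+Gu$, up to the errors of updates of levels $i\le j$. Updates of level $i$ are at least $T_{i-1}$ apart, so these errors total $O(M\rho T_j)$. At an update of level $j$, the vector $v$ is therefore the sum of a vector of $\|\cdot\|_{T_j}$-norm $O(1)$ and a vector of Euclidean norm $O(M\rho T_j)$. By Lemma 4 and (3), the new register satisfies
$$\|y_j\|_{T_j}\lesssim1+M\rho T_j^{1-j}\le1+MT .$$
Taking $M$ large and then $\rho,\tau$ small preserves (9). From now on $M$ is fixed.

*The bounds (7).* Resets are at least $T$ apart. Counting updates between them gives $E(q,\omega)\lesssim\rho(T+|\omega|)$. A run from the initial state with $|\omega|<2T$ contains no reset and at most $|\omega|/T_{j-1}$ updates of level $j$. So (7) holds with $\eta\lesssim\rho$. Applying (8) to the run so far shows that $x\in\mathbb B$ at the next reset. This closes the induction.

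*Size.* By (9), the number of register contents is at most a constant times
$$\prod_{i\le b}\Big(\frac{T_b^i}{\rho\tau}\Big)^{n_i}\prod_{j=b+1}^{s-1}\Big(\frac{T_j}{T_{j-1}}\Big)^{\nu_j}\asymp T^{\nu_s}\prod_{i=1}^sd_i^{-n_i}.$$
Here we used $d_i\asymp\rho\tau$ for $i\le b$, and $d_i\asymp T_{i-1}^i$ for $i>b$. Multiplying by $|\mathcal N|$ and by the at most $3T/\tau$ values of $t$ gives the bound, because $\rho T\asymp d_s$. ∎

## 6. A Lower Bound

We now prove the lower bound for every finite $\rho$-tracker. Theorem 2 controls its errors only on average, and a single error may be far larger than $d_j$. This raises the question:

> *Can a scheme with a small average error confine itself to few states by making occasional large jumps?*

We rule this out with an input strategy that steers toward a random target and provokes large errors wherever it finds them.

### 6.1. Calm states

A *clocked scheme* is a rounding scheme, possibly infinite, with labels $|h|\lesssim1$ and a function $\theta:Q\to\mathbb R$. In a clocked scheme we add $|\theta(qu)-\theta(q)-\tau|$ to $\operatorname{err}(q,u)$, and $E$ sums these enlarged errors.

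**Definition 3.** A state $q$ is *$(T,\eta)$-calm* if $E(q,\omega)\le\eta T$ whenever $|\omega|\le T$. We write $\operatorname{Reach}_T(q)=\{q\omega:|\omega|\le T\}$. A *scale* is a number $2^ks\tau$ with $k\in\{0,1,\dots\}$.

Given a state $q$ and a vector $x=O(1)$, consider the deviation
$$f(p)=h(p)-e^{A(\theta(p)-\theta(q))}x .$$
As long as the durations and clock differences involved are bounded, (5) gives
$$f(p\omega)=e^{A|\omega|}f(p)+z(\omega)+O(E(p,\omega)).\tag{10}$$
We decrease $T_*\le1$ so that the restriction of $\Pi_je^{At}$ to $V_j$ has determinant at least $1/2$ for all $j$ and $|t|\le2T_*$.

**Lemma 5.** *There are constants $c\in(0,1)$ and $K\ge64$ with the following property. Let $1\le j\le s$, let $\Delta\le T\le T_*$ be scales, and let $0<K\eta\le c\Delta^{j-1}$. Assume that $j=s$, or $\Delta=T$, or $T^{j+1}\le\eta$.*

*Let $q$ be a $(T,\eta)$-calm state of a clocked scheme. Then there is a random $(\Delta,K\eta)$-calm state $p$ with $\operatorname{Reach}_\Delta(p)\subseteq\operatorname{Reach}_T(q)$ such that, for all $t\in\mathbb R$, $y\in\mathbb R^n$ and $M\ge1$, the event*
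$$|t-\theta(p)|\le2\Delta,\qquad \|\Pi_j(y-e^{A(t-\theta(p))}h(p))\|_\Delta\le M\tag{11}$$
*has probability $O(M^n(\Delta/T)^{1+\nu_j})$.*

*Proof.* If $\Delta>T/64$, take $p=q$. So assume $\Delta\le T/64$. Implied constants in this proof do not depend on $c$ or $K$.

*The target.* Choose $v$ uniformly in $\{v\in V_j:\|v\|_T\le64^{-s}a\}$. Define $f$ with $x=h(q)+v$, and let $\varphi=\Pi_jf$. If $j<s$, then (10) and (3) give
$$|(I-\Pi_j)f(p)|\lesssim T^{j+1}+\eta T\lesssim\eta\qquad(p\in\operatorname{Reach}_T(q)).\tag{12}$$
If $j=s$, the left side is zero. Since $|\Pi_je^{At}(I-\Pi_j)|\lesssim|t|$, along runs from $q$ of duration at most $T$ we obtain
$$\varphi(p\omega)=\Pi_j\big(e^{A|\omega|}\varphi(p)+z(\omega)\big)+r,\qquad r\in V_j,\quad|r|\lesssim E(p,\omega)+\eta|\omega| .\tag{13}$$

*The strategy.* Let $L(p)$ be the least scale $L\ge\Delta$ with $\|\varphi(p)\|_L\le a$. By (2), $L(q)\le T/64$. Starting from $q$, we play phases until the elapsed time is at least $T/2$. A phase that starts in $p$ lasts $L=L(p)$, and its word is chosen as follows.

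- If $L=\Delta$ and $p$ is not $(\Delta,K\eta)$-calm, play a word with $E(p,\omega)>K\eta\Delta$.
- Otherwise, play a word with $\|e^{AL}\varphi(p)+z(\omega)\|_L\lesssim\rho$, as provided by Lemma 1.

We always take the lexicographically first suitable word, so the run depends measurably on $v$.

Write $E$ for the error of a phase, and call the phase *costly* if $E>K\eta L$. A phase that is not costly follows the second rule. In that case (13) and (3) give
$$\|\varphi(p\omega)\|_L\lesssim\rho+K\eta L^{1-j}\le\rho+c .$$
For small $c$ and $\rho$, this norm is at most $2^{-s}a$. By (2),
$$L(p\omega)\le\max\{\Delta,L/2\}.\tag{14}$$
After a costly phase, (13) gives $\|\varphi(p\omega)\|_L\lesssim1+EL^{-j}$. By (2),
$$L(p\omega)\lesssim L+E\Delta^{1-j}\lesssim E/(K\eta).\tag{15}$$
Errors up to time $T$ total at most $\eta T$. For large $K$, it follows by induction from (14) and (15) that no phase lasts longer than $T/64$. In particular the run ends before time $T$, which justifies the use of (13).

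*Many phases start in calm states.* Call a phase *good* if it lasts $\Delta$ and is not costly. By the first rule, a good phase starts in a $(\Delta,K\eta)$-calm state.

The costly phases last at most $T/K$ in total. By (14), the phases that are neither costly nor good form chains in which the duration at least halves each time. Each chain begins at time zero or directly after a costly phase. By (15), these chains last at most $T/32+O(T/K)$ in total. For large $K$, the good phases therefore last at least $T/4$ in total.

*Separating the clock readings.* Suppose two good phases start at elapsed times $t'<t''$ with clock readings that differ by less than $\Delta/2$. Since $t''-t'\ge\Delta$, the error accumulated during $[t',t'')$ is at least $(t''-t')/2$. Discard the earlier phase of every such pair.

A finite family of intervals has a subfamily with the same union that covers no point more than twice. The discarded phases thus last at most $4\eta T\le T/8$ in total. At least $T/(8\Delta)$ good phases remain, and their initial clock readings are $\Delta/2$-separated. Let $p$ be the initial state of one of them, chosen uniformly. It is reached before time $T/2$, so $\operatorname{Reach}_\Delta(p)\subseteq\operatorname{Reach}_T(q)$.

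*The probability.* Suppose (11) holds. Then $|t-\theta(q)|\le2T$. From $\|\varphi(p)\|_\Delta\le a$ and (12) we get $\|\Pi_je^{A(t-\theta(p))}f(p)\|_\Delta\lesssim1+\eta\Delta^{1-j}\lesssim1$. Hence
$$\big\|\Pi_j\big(y-e^{A(t-\theta(q))}(h(q)+v)\big)\big\|_\Delta\lesssim M .$$
This is a condition on $v$ alone. By the determinant bound, it has probability $O(M^n(\Delta/T)^{\nu_j})$. Given $v$, at most nine of the remaining phases satisfy the first condition in (11). This contributes a further factor $O(\Delta/T)$. ∎

If $q'\in\operatorname{Reach}_\Delta(p)$, then calmness of $p$, (10) and (3) show that (11) holds for $(t,y)=(\theta(q'),h(q'))$ with $M\lesssim1$. Summing the probabilities over $q'\in\operatorname{Reach}_T(q)$ gives
$$|\operatorname{Reach}_T(q)|\gtrsim(T/\Delta)^{1+\nu_j}\;\mathbb E\,|\operatorname{Reach}_\Delta(p)| .\tag{16}$$

### 6.2. Counting the states

*Proof of the lower bound in Theorem 1.* Take a $\rho$-tracker with finite state set $Q$, and label it by Theorem 2.

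*Choice of constants.* If $s\ge2$, fix a unit vector $\ell\in W_s$. By controllability there are $u_*\in[-1,1]^m$ and $t_*>0$ with $\langle\ell,e^{At_*}Bu_*\rangle>0$. The constant input $u_*$ leads in time $t_*$ from the origin to a point $x_*$ with $Ax_*=(e^{At_*}-I)Bu_*$. Since $\ell\perp\operatorname{im}B$, we have $\langle\ell,Ax_*\rangle>0$.

Some state $q_*$ has label $x_*+O(\rho+\tau)$. After decreasing $T_*$, we therefore have
$$\langle\ell,Ae^{At}h(p)\rangle\gtrsim1\qquad(p\in\operatorname{Reach}_{T_*}(q_*),\ |t|\le4T_*).\tag{17}$$
If $s=1$, take $q_*=q_0$.

We define new periods for this proof. Let $T_s$ be the scale in $(T_*/2,T_*]$. By Theorem 2 there is $\eta_s\asymp\rho$ such that $E(q_*,\omega)\le\eta_sT_s$ for $|\omega|\le T_s$. Put $\eta_{j-1}=K'\eta_j$, where the constant $K'\ge K$ is fixed in Step 3. Let $T_0=s\tau$. For $1\le j<s$, let $T_j$ be the least scale with $K\eta_{j+1}\le cT_j^j$.

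Then $T_j\asymp\max\{\tau,\rho^{1/j}\}$ for $1\le j<s$, and $T_0\le\dots\le T_s$ for small $\rho,\tau$. If $j<s$ and $T_j>T_0$, minimality gives $T_j^j\lesssim\rho$, and hence $T_j^{j+1}\le\eta_j$. Also $K\eta_1\le c$ for small $\rho$. So Lemma 5 applies to $(\Delta,T,\eta)=(T_{j-1},T_j,\eta_j)$ for each $j$.

*Step 1: induction over the periods.* We claim that every $(T_j,\eta_j)$-calm state $q$ of a clocked scheme satisfies
$$|\operatorname{Reach}_{T_j}(q)|\gtrsim\Psi_j:=\prod_{i=1}^s\max\Big\{1,\frac{\tau^{i-1}}{\rho}\Big\}^{n_i}\ \prod_{k=1}^j\Big(\frac{T_k}{T_{k-1}}\Big)^{1+\nu_k}.\tag{18}$$
For $j=0$, Lemma 1 and (5) show that Euclidean balls of radius $O(\rho\tau)$ around the labels in $\operatorname{Reach}_{T_0}(q)$ cover a $\|\cdot\|_{T_0}$-ball of constant radius. That ball has width of order $\tau^i$ in $W_i$, which gives (18). The induction step is (16).

Since $\max\{1,\tau^{i-1}/\rho\}\asymp T_{i-1}^{i-1}/\rho$ and $d_i\asymp\rho T_{i-1}$, the product telescopes to
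$$\Psi_s\asymp\tau^{-1}\prod_id_i^{-n_i}.$$

*Step 2: an external clock.* Give $Q\times\tau\mathbb N$ the transitions $(q,t)\mapsto(qu,t+\tau)$, the labels $h(q)$ and the exact clock $\theta(q,t)=t$. The state $(q_*,0)$ is $(T_s,\eta_s)$-calm. Within time $T_s$ it reaches at most $|Q|(1+T_s/\tau)$ states. By (18),
$$|Q|\gtrsim\prod_id_i^{-n_i}.$$
This proves the bound if $d_s\le\tau$.

*Step 3: the plant as its own clock.* Suppose $d_s>\tau$. Then $s\ge2$, and $T:=T_{s-1}$ satisfies $T^{s-1}\asymp\rho$ and $T^s\asymp d_s$. Apply Lemma 5 with $j=s$ to the state $(q_*,0)$ of Step 2. It gives a random pair $(p,t_p)$ such that, in the original scheme, $E(p,\omega)\lesssim\rho T$ for $|\omega|\le T$. These estimates do not involve $K'$.

For each such $p$ we construct a clock on $Q$ itself. By (17), the function $g(t)=\langle\ell,e^{At}h(p)\rangle$ has derivative $\gtrsim1$ on $[-4T,4T]$. If $q=p\omega$ with $|\omega|\le T$, then
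$$\langle\ell,h(q)\rangle=g(|\omega|)+O(T^s+\rho T).$$
So there is a unique $\theta(q)\in[-2T,2T]$ with $g(\theta(q))=\langle\ell,h(q)\rangle$, and $\theta(q)=|\omega|+O(\rho T)$. Outside $\operatorname{Reach}_T(p)$ put $\theta=0$.

The vector $f=h(q)-e^{A\theta(q)}h(p)$ is orthogonal to $\ell$ and equals $z(\omega)+O(\rho T)$. If $|\omega u|\le T$, then
$$g(\theta(qu))-g(\theta(q)+\tau)=\langle\ell,h(qu)-Fh(q)-Gu\rangle+\langle\ell,Gu\rangle+\langle\ell,(F-I)f\rangle .$$
By Lemma 1, the last two terms are $O(\tau^s+\tau T^{s-1}+\tau\rho T)=O(\rho\tau)$. The clock error of this transition is thus at most a constant times its original error, plus $O(\rho\tau)$.

It follows that $p$ is $(T,O(\rho))$-calm for this clock, with a constant independent of $K'$. Fix $K'$ so large that $p$ is $(T,\eta_{s-1})$-calm. By (18), the subset $\operatorname{Reach}_T(p)$ of $Q$ has $\gtrsim\Psi_{s-1}$ elements.

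It remains to bound the overlap of these sets. Fix $q'\in Q$, and suppose $q'=p\omega$ with $|\omega|\le T$. Round $t_p+|\omega|$ to a multiple $t$ of $T^s$. By (5) and (3),
$$|t-t_p|\le2T,\qquad\|h(q')-e^{A(t-t_p)}h(p)\|_T\lesssim1 .$$
So (11) holds, for the external clock, with $y=h(q')$ and one of $O(T^{-s})$ values of $t$. Hence $q'\in\operatorname{Reach}_T(p)$ has probability $O(T^{1+\nu_s-s})$. Summing over $q'$ gives $\Psi_{s-1}\lesssim|Q|\,T^{1+\nu_s-s}$, that is,
$$|Q|\gtrsim T^s\Psi_s\asymp\frac{d_s}{\tau}\prod_id_i^{-n_i}.$$
Together with Step 2, this proves the lower bound. ∎

**Remark 1.** The proof uses only the undisturbed plant. The lower bound therefore holds for every automaton that reproduces the output within $\rho$ under the same inputs. Asking in addition for a contractive relation, and with it for the estimate (4) under unbounded disturbances, increases the minimal size by a factor $O(\Lambda)$ at most.

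## 7. A Mobile Robot Example

Consider a planar robot whose stabilized drive consists of $s$ first-order stages:
$$\dot x_1=-x_1+u,\qquad \dot x_{i+1}=-x_{i+1}+x_i\quad(1\le i<s),\qquad y=x_s,$$
where $x_i\in\mathbb R^2$ and $u\in[-1,1]^2$. The case $s=1$ is a continuous-time counterpart of the physical part of the robot in [9]. Larger $s$ accounts for lags in the drive.

Here $n=2s$ and every $n_j$ equals 2, so $\Lambda=1$ and Theorem 1 is sharp up to a constant. The table lists the exponent $\gamma$ for which the number of states has order $\rho^{-\gamma}$.

| $s$ | grid, $\tau=\rho$ | minimum, $\tau=\rho$ | grid, $\tau=\rho^2$ | minimum, $\tau=\rho^2$ |
|---|---|---|---|---|
| 1 | 4 | 4 | 6 | 6 |
| 2 | 8 | 8 | 12 | 10 |
| 3 | 12 | 11 | 18 | 27/2 |
| 4 | 16 | 41/3 | 24 | 49/3 |

Without additional lags, the grid has optimal order. Now fix a small offset and let $\tau\to0$. The grid grows like $\tau^{-2s}$, while the smallest contractive model grows like $\tau^{-3}$ for every $s\ge2$. These comparisons concern orders of growth, and we have not optimized the constants.

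## Appendix

*Proof of Lemma 1.* Since $AV_j\subseteq V_{j+1}$, we have $P_iAP_j=0$ for $i>j+1$. With $D_T=\sum_jT^jP_j$, the matrix
$$A_T:=D_T^{-1}(TA)D_T=\sum_{i\le j+1}T^{1+j-i}P_iAP_j$$
is therefore bounded for $T\le1$. Since $\|x\|_T\asymp|D_T^{-1}x|$, this proves part 1. Part 2 follows by integrating $\|e^{At}Bu\|_T\lesssim|u|/T$.

For part 3, apply constant inputs $v_{s-1},\dots,v_0\in\mathbb R^m$ on $s$ consecutive intervals of length $\delta=T/s$. The response $z$ satisfies
$$D_\delta^{-1}z=\Big(\int_0^1e^{A_\delta t}dt\Big)\sum_{i=0}^{s-1}e^{iA_\delta}Bv_i .\tag{19}$$
As $\delta\to0$, $A_\delta$ tends to $A_0=\sum_{j<s}P_{j+1}AP_j$. This matrix maps $W_j$ onto $W_{j+1}$ for $j<s$, and $A_0^s=0$. In particular $(A_0,B)$ is controllable.

By nilpotency, $A_0$ is a polynomial in $e^{A_0}$, and $(e^{A_0}-I)^s=0$. So the matrices $e^{iA_0}$, $0\le i<s$, span all polynomials in $A_0$. The matrix $\int_0^1e^{A_0t}dt$ is invertible. Hence the limit of the linear map (19) is onto, and for small $\delta$ the map has a uniformly bounded right inverse.

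For small $a$ and $\|x\|_T\le a$, we can therefore achieve $z=-e^{AT}x$ with all $v_i\in[-1,1]^m$. Replacing each $v_i$ by a nearest element of $\mathsf U$ changes $z$ by $O(\rho)$ in the norm $\|\cdot\|_T$. ∎

*Proof of Lemma 3.* The *tube* of $x$ is the union of the unit $\|\cdot\|_T$-balls centered at the points $e^{At}x$, $t\in\tau\mathbb Z\cap[0,T)$. Let $\mathcal N\ni0$ be a maximal subset of $\mathbb B$ with pairwise disjoint tubes.

The tube of any $x\in\mathbb B$ meets the tube of some $p\in\mathcal N$. So $\|e^{At}x-e^{At'}p\|_T\le2$ for some $t,t'\in\tau\mathbb Z\cap[0,T)$, and Lemma 1 gives $\|x-e^{A(t'-t)}p\|_T\lesssim1$.

To count $\mathcal N$, put $\psi(x)=1+T\|Ax\|_T$. For $0\le t\le T$, Lemma 1 gives
$$\|(e^{At}-I)x-tAx\|_T\lesssim(t^2/T)\|Ax\|_T .$$
Hence $\|e^{At}p-e^{At'}p\|_T\gtrsim|t-t'|\,\|Ap\|_T$ whenever $t,t'\ge0$ are at most a small constant times $T$. The tube of $p$ thus contains $\gtrsim\min\{T/\tau,\psi(p)\}$ disjoint unit balls, each of volume $\asymp T^{\nu_s}$.

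Lemma 1 also gives $\psi\lesssim\psi(p)$ on this tube. The integral of $\tau/T+1/\psi$ over each tube is therefore $\gtrsim T^{\nu_s}$. All tubes lie in a fixed ball $\mathbb B'$, and $\psi(x)\gtrsim1+|P_sAx|/\rho$ because $T^{s-1}\asymp\rho$. Consequently
$$|\mathcal N|\,T^{\nu_s}\lesssim\frac{\tau}{T}+\int_{\mathbb B'}\frac{\rho\,dx}{\rho+|P_sAx|}\lesssim\frac{\tau}{T}+\Lambda\rho .$$
The last step uses that $A$ is invertible, so that $P_sA$ has rank $n_s$. ∎
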